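\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.7cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\newcommand{\cvp}{\stackrel{p}{\longrightarrow}}
\newcommand{\cvd}{\stackrel{D}{\longrightarrow}}
\newcommand{\dsum}{\sideset{}{^*}\sum}

\title{A short proof of the limit law of the Lagrange multiplier test\\
for large panels with non-normal errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
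This paper gives an elementary proof of the theorem of Li and Yao (2021) on the
asymptotic normality of the Lagrange multiplier statistic in a fixed effects
panel whose dimensions $n$ and $T$ grow proportionally. The proof rests on the
invariance of the errors under permutations of time. This invariance first
reduces the statistic of the errors to a sum over four-cycles, whose moments can
be counted directly. It then shows that replacing the errors by OLS residuals has
a negligible effect. No result from random matrix theory is needed, four moments
suffice instead of six, and the conditions on the design matrices disappear. As a
by-product we obtain the limit law of the power enhanced statistic, with a small
correction to its centring.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $n$ units be observed at $T$ dates according to the fixed effects model
\begin{equation}\label{model}
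  y_{it}=\alpha+x_{it}'\beta+\mu_i+\nu_{it},\qquad 1\le i\le n,\quad 1\le t\le T,
\end{equation}
with individual effects $\mu_i$ and a fixed number $k$ of regressors. The
hypothesis of cross-section independence is
\begin{equation}\label{null}
  H_0:\quad\text{the $n$ error series $(\nu_{i1},\dots,\nu_{iT})$ are mutually independent.}
\end{equation}
The Lagrange multiplier (LM) test of \citet{BP80} rejects $H_0$ when the sum of
the squared residual correlations is large. We study it in the simultaneous limit
scheme
\[
  \text{SIM-L:}\qquad T\to\infty,\qquad c_T=n/T\to c\in(0,\infty).
\]

For normal errors the limit law is due to \citet{BFK12}, who build on
\citet{Schott05}; \citet{FJLX22} treat normal errors with heterogeneous slopes.
\citet{LY21} removed the normality assumption in model \eqref{model}. Their proof
has two parts. For the correlation matrix of the unobserved errors, they import a
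central limit theorem for linear spectral statistics; see \citet{GHPY17} and
\citet{YZZ23} for theorems of this kind. To pass to the residuals, they expand
the statistic entry by entry, and bound the resulting terms by means of a
non-uniform Berry--Esseen inequality and a limit theorem for $U$-statistics.
\citet{HLY23} use the same two stages, with random matrix theory in the first,
for a wider class of models. More recently, \citet{CPW26} and \citet{HHS26} gave
martingale proofs for the sum of squared correlations, based on mixed moments of
self-normalised variables. Their results reach heavy tails, but concern
identically distributed data without a regression.

The aim of this paper is a short, self-contained proof of the main theorem of
\citet{LY21}, their Theorem~3.1. Both parts are derived from one identity for
exchangeable vectors (Lemma~\ref{lem:sym}). In the first part, a second moment
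bound removes the centring and the normalisation of the errors at once, and what
remains is a multilinear form in independent variables. In the second part, we
expand the statistic once, as a function of the whole error matrix. Its gradient
has exchangeable rows, and is therefore almost orthogonal to the $k$ directions
in which least squares can move that matrix. Beyond elementary inequalities, the
only tool is the method of moments.

Several ingredients come from earlier work. \citet{CPW26} also write the
statistic in terms of centred rank-one projections, and they use exchangeability
to find its mean. \citet{HHS26} single out the sum over two distinct units and
two distinct dates as the leading term, for symmetric self-normalised data.
Lemma~\ref{lem:cycles} is the known limit theorem for bipartite signed cycles
\citep[Proposition~2]{BM18}, reproved here for our variables; such moment counts
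for sample covariance matrices go back at least to \citet{Jonsson82}.
Inequality \eqref{perm} is a form of the variance bound for permutation
statistics \citep{Hoeffding51}. What we add is the comparison in
Lemma~\ref{lem:AB} and the treatment of the residuals in
Proposition~\ref{prop:res}.

Section~\ref{sec:ols} sets up the notation. Section~\ref{sec:lm} states the
theorem and divides its proof into two steps, which are carried out in
Appendices~\ref{app:two} and~\ref{app:res}. Section~\ref{sec:pet} and
Appendix~\ref{app:four} apply the method to the power enhanced test, and are not
needed for the main theorem. Section~\ref{sec:concl} concludes.

\section{OLS residuals and their correlation matrix}\label{sec:ols}

For vectors and matrices alike, $\inn{M}{N}=\tr(M'N)$ and $\|M\|^2=\inn{M}{M}$.
Let $\one\in\mathbb R^T$ be the vector of ones, and put
\[
  H=I_T-\one\one'/T,\qquad m=\tr H=T-1 .
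\]
The centred errors of unit $i$ are $V_i=H(\nu_{i1},\dots,\nu_{iT})'$, and its
centred regressors form the $k\times T$ matrix $X_i=(x_{i1},\dots,x_{iT})H$. Let
$V=(V_1,\dots,V_n)$. By the definition of the within OLS estimator, the
$T\times n$ matrix of residuals is $\hat V=V-W$, where $W$ is the orthogonal
projection of $V$ onto
\begin{equation}\label{space}
  \mathcal L=\{(X_1'b,\dots,X_n'b):\ b\in\mathbb R^k\},\qquad \dim\mathcal L\le k .
\end{equation}
The sample correlation matrices of the errors and of the residuals,
$R_T=(\rho_{ij})$ and $\hat R_T=(\hat\rho_{ij})$, have entries
\[
  \rho_{ij}=\frac{V_i'V_j}{\|V_i\|\,\|V_j\|},\qquad
  \hat\rho_{ij}=\frac{\hat V_i'\hat V_j}{\|\hat V_i\|\,\|\hat V_j\|}.
\]
They may be defined arbitrarily when a denominator vanishes; the proofs show that
the probability of this event tends to zero. The LM statistic is
$\frac T2\{\tr(\hat R_T^2)-n\}$.

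Throughout, $C$ is a constant that may change from line to line but depends
neither on $T$ nor on the indices, and $T$ is taken sufficiently large. A starred
sum $\sum^*$ runs over pairwise distinct indices, and $(n)_r=n(n-1)\cdots(n-r+1)$.

\section{The extended Lagrange multiplier test ($LM_e$)}\label{sec:lm}

Two assumptions are made.
\begin{itemize}
\item[(C1)] The vectors $(\nu_{1t},\dots,\nu_{nt})'$, $1\le t\le T$, are i.i.d.\
with mean zero. There are constants $a_0,b_0>0$ such that
$\sigma_i^2:=\E\nu_{it}^2\ge a_0$ and $\E\nu_{it}^4\le b_0$ for all $i$.
\item[(C2)] The array $\{x_{it}\}$ is independent of the array $\{\nu_{it}\}$.
\end{itemize}
The error distributions may differ across units, and need be neither symmetric
nor continuous. Assumption (B1) of \citet{LY21} asks for bounded sixth moments.
Assumption (C2) is part (i) of their (B2); we do not need parts (ii) and (iii),
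which restrict the design matrices. The lower bound on the variances is implicit
in their paper, whose Lemma~C.3 and Proposition~C.1 work with a common positive
variance. Remark~\ref{rem:floor} shows that it cannot simply be omitted.

\begin{theorem}\label{th:lm}
In model \eqref{model}, assume (C1), (C2) and $H_0$. Under the SIM-L scheme,
\begin{equation}\label{lm}
  LM_e:=\frac{\tr(\hat R_T^2)-\mu_{LM_e}}{2c_T}\cvd N(0,1),
  \qquad \mu_{LM_e}=n(1+c_T)+c_T^2-c_T .
\end{equation}
\end{theorem}

The first step of the proof, in Appendix~\ref{app:two}, is the limit law for the
errors,
\begin{equation}\label{two}
  \tr(R_T^2)-\mu_{LM_e}\cvd N(0,4c^2).
\end{equation}
In particular $\tr(R_T^2)=O_p(T)$. Proposition~\ref{prop:res} in
Appendix~\ref{app:res} turns this bound into the second step,
\begin{equation}\label{two-diff}
  \tr(\hat R_T^2)-\tr(R_T^2)=O_p(T^{-1/4}).
\end{equation}
The theorem follows from \eqref{two}, \eqref{two-diff} and Slutsky's lemma.

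\begin{remark}\label{rem:floor}
Take $k=1$, $x_{it}=(-1)^t$ and independent $\nu_{it}\sim N(0,4^{-i})$, so that
(B1) and (B2) hold as printed in \citet{LY21}. All columns of $W$ equal one vector
$w$, and $n\|w\|$ is distributed as $|N(0,\sum_{i\le n}4^{-i})|$. On the other
hand, $\E\sum_{i>n/2}\|V_i\|^2\le 2T\,2^{-n}$. Hence
$\min_{i,j>n/2}\hat\rho_{ij}\cvp1$. Thus $\tr(\hat R_T^2)\ge n^2/5$ with
probability tending to one, and \eqref{lm} fails.
\end{remark}

\section{The power enhanced test (PET)}\label{sec:pet}

\citet{LY21} also propose a test based on $\tr(\hat R_T^4)$. The same lemmas give
its null distribution.

\begin{theorem}\label{th:pet}
Under the conditions of Theorem~\ref{th:lm},
$\{\tr(\hat R_T^4)-\mu_{PET}\}/\sigma_{PET}\cvd N(0,1)$, where
\begin{align}
  \mu_{PET}&=n\Big(1+\frac{6n}{m}+\frac{6n^2}{m^2}+\frac{n^3}{m^3}\Big)
             -6c_T(1+c_T)^2-3c_T^2,\label{mu-pet}\\
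  \sigma_{PET}^2&=8c_T^4+96c_T^3(1+c_T)^2+16c_T^2(3c_T^2+8c_T+3)^2.\label{sigma-pet}
\end{align}
\end{theorem}

Appendix~\ref{app:four} shows that
\begin{equation}\label{four}
  \{\tr(R_T^4)-\mu_{PET}\}/\sigma_{PET}\cvd N(0,1).
\end{equation}
Hence $\tr(R_T^4)=O_p(T)$, and Proposition~\ref{prop:res} completes the proof by
giving
\begin{equation}\label{four-diff}
  \tr(\hat R_T^4)-\tr(R_T^4)=O_p(T^{-1/8}).
\end{equation}

\begin{remark}
Theorem~4.1 of \citet{LY21} has $-2c_T^2$ in place of the last term of
\eqref{mu-pet}. With that centring the limit has mean $-\lim c_T^2/\sigma_{PET}$.
This is about $-0.017$ at $c=1$, so the practical effect is slight. As a check on
\eqref{mu-pet}, for normal errors the expansion \eqref{walks} below gives exactly
\[
  \E\tr(R_T^4)=n+\frac{6(n)_2}{m}+\frac{6(n)_3}{m^2}+\frac{(n)_4}{m^3}
  +\frac{3(n)_2}{m(m+2)},
\]
which is $\mu_{PET}+o(1)$.
\end{remark}

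\section{Conclusion}\label{sec:concl}

The null distribution of the LM statistic in a large fixed effects panel follows
from exchangeability in time, a second moment comparison and a count of cycles.
The regressors enter only through the facts that the space \eqref{space} has
bounded dimension and is independent of the errors. This is why no condition on
the design is needed. With heterogeneous slopes the dimension is of order $n$,
and with lagged dependent variables the independence is lost, so the argument
does not cover those models.

\appendix

\section{Proof of the limit law \eqref{two}}\label{app:two}

\begin{lemma}\label{lem:sym}
Let $z_1,z_2$ be bounded random vectors in $\mathbb R^T$, orthogonal to $\one$.
If $(\Pi z_1,\Pi z_2)$ has the law of $(z_1,z_2)$ for every permutation matrix
$\Pi$, then $\E z_1z_2'=\E(z_1'z_2)\,H/m$.
\end{lemma}

\begin{proof}
The matrix $\E z_1z_2'$ is constant on its diagonal and constant off it. It
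annihilates $\one$, so it is a multiple of $H$. The trace determines the multiple.
\end{proof}

Put $\varepsilon_{it}=\nu_{it}/\sigma_i$ and
$\varepsilon_i=(\varepsilon_{i1},\dots,\varepsilon_{iT})'$. The $\varepsilon_{it}$
are independent, with mean $0$, variance $1$ and fourth moment at most
$K=b_0/a_0^2$. Define
\[
  \Omega_i=\{\|H\varepsilon_i\|^2\ge T/2\},\qquad \Omega=\Omega_1\cap\dots\cap\Omega_n .
\]
We have $\|H\varepsilon_i\|^2=\|\varepsilon_i\|^2-T\bar\varepsilon_i^2$, where
$\bar\varepsilon_i$ is the time average. Outside $\Omega_i$, therefore,
$\|\varepsilon_i\|^2<3T/4$ or $\bar\varepsilon_i^2>1/4$. With $\theta=1/(4K)$,
Markov's inequality and the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give
\[
  \PP(\Omega_i^c)\le e^{3\theta T/4}\,\E e^{-\theta\|\varepsilon_i\|^2}
  +16\,\E\bar\varepsilon_i^4\le e^{-T/(32K)}+CT^{-2}.
\]
Hence $\PP(\Omega)\to1$. Let $u_i=V_i/\|V_i\|$ on $\Omega_i$, and $u_i=0$
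otherwise.

Next let $\xi_{it}$ be $\varepsilon_{it}1\{|\varepsilon_{it}|\le\log T\}$,
standardised to mean $0$ and variance $1$. The discarded part has second moment
at most $K/\log^2T$, so
\begin{equation}\label{trunc}
  |\xi_{it}|\le2\log T,\qquad \E\xi_{it}^4\le C,\qquad
  \max_i\E(\xi_{it}-\varepsilon_{it})^2\to0 .
\end{equation}
With $\xi_i=(\xi_{i1},\dots,\xi_{iT})'$, we compare the symmetric $T\times T$
matrices
\[
  A_i=u_iu_i'-\|u_i\|^2H/m,\qquad B_i=\{\xi_i\xi_i'-\diag(\xi_i\xi_i')\}/T .
\]
The pairs $(A_i,B_i)$ are independent across $i$, and $\|A_i\|\le1$.

\begin{lemma}\label{lem:AB}
These matrices have the following properties.
\begin{itemize}
\item[(a)] $\E A_i=\E B_i=0$.
\item[(b)] $\E\inn{A_i}{M}^2+\E\inn{B_i}{M}^2\le CT^{-2}\|M\|^2$ for every
non-random $T\times T$ matrix $M$.
\item[(c)] $\delta_T:=\max_i\E\|A_i-B_i\|^2\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $A_i$, apply Lemma~\ref{lem:sym} with $z_1=z_2=u_i$. For $B_i$ the claim
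is clear.

(b) First, $\E\inn{B_i}{M}^2=T^{-2}\sum_{s<t}(M_{st}+M_{ts})^2\le2T^{-2}\|M\|^2$.
The matrix $A_i$ lies in the space of symmetric matrices of trace zero that
annihilate $\one$. Projecting $M$ onto this space preserves $\inn{A_i}{M}$ and
does not increase $\|M\|$, so we may assume that $M$ lies in it. Then
$|\inn{A_i}{M}|=|u_i'Mu_i|\le2|\varepsilon_i'M\varepsilon_i|/T$, and
\[
  \E(\varepsilon_i'M\varepsilon_i)^2
  =2\sum_{s\ne t}M_{st}^2+(\E\varepsilon_{i1}^4-1)\sum_tM_{tt}^2\le2K\|M\|^2 .
\]

(c) Let $i=i(T)$ attain the maximum, and put $z=\xi_i/\sqrt T$. By \eqref{trunc},
$\|z\|\cvp1$ and
$\E\|H\varepsilon_i/\sqrt T-z\|^2\le2/T+2\E(\xi_{i1}-\varepsilon_{i1})^2\to0$.
Hence $\|u_i-z\|\cvp0$. Since $\|H/m\|^2=1/m$ and $\E\|\diag(zz')\|^2\le C/T$,
\[
  \|A_i-B_i\|\le\|u_iu_i'-zz'\|+\|H/m\|+\|\diag(zz')\|\cvp0 .
\]
The convergence also holds in mean square, because $\|A_i\|\le1$ and
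$\E\|B_i\|^4=T^{-4}\E(\sum_{s\ne t}\xi_{is}^2\xi_{it}^2)^2\le(\E\xi_{i1}^4)^2\le C$.
\end{proof}

For $p\ge2$, and with $t_{p+1}=t_1$, define
\[
  Z_p=T^{-p}\dsum_{i_1,\dots,i_p}\ \dsum_{t_1,\dots,t_p}\
  \prod_{a=1}^p\xi_{i_at_a}\xi_{i_at_{a+1}} .
\]
Theorem~\ref{th:lm} needs only $Z_2$, but the following count is the same for
every $p$.

\begin{lemma}\label{lem:cycles}
The variables $Z_p$, $p=2,3,4$, converge jointly in distribution to independent
$N(0,2pc^p)$ variables.
\end{lemma}

\begin{proof}
Give the edge $(i,t)$ of the complete bipartite graph on units and dates the
weight $\xi_{it}$. Then $Z_p=2pT^{-p}\sum_\gamma\xi_\gamma$, where $\gamma$ runs
over the $(n)_p(T)_p/(2p)$ cycles of length $2p$, and $\xi_\gamma$ is the product
of the weights on $\gamma$. Fix $p_1,\dots,p_q$ and let $v=p_1+\dots+p_q$, so that
\[
  \E Z_{p_1}\cdots Z_{p_q}=T^{-v}\prod_{a=1}^q(2p_a)
  \sum_{\gamma_1,\dots,\gamma_q}\E\,\xi_{\gamma_1}\cdots\xi_{\gamma_q}.
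\]
In a non-zero term, each edge that occurs lies on at least two of the $q$ cycles.
The same is then true of each vertex, so at most $v$ vertices occur. By
\eqref{trunc}, the terms with fewer than $v$ vertices contribute
$O(T^{-1}\log^{2v}T)$.

If $v$ vertices occur, each lies on exactly two of the cycles. Two cycles through
a common vertex must then share both edges at that vertex, and so, going round,
they coincide. The cycles thus form vertex-disjoint pairs of equal cycles, and the
expectation is $1$. Each pairing of $\{1,\dots,q\}$ that matches equal lengths
therefore contributes, in the limit, one factor
$\lim(2p)^2T^{-2p}(nT)^p/(2p)=2pc^p$ for each of its pairs of length $2p$. The sum
over these pairings is the mixed moment of the stated normal law, which is
determined by its moments.
\end{proof}

\begin{proof}[Proof of \eqref{two}]
Put $h_{ij}=\inn{A_i}{A_j}$ and $g_{ij}=\inn{B_i}{B_j}$. On $\Omega$ we have
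$h_{ij}=\rho_{ij}^2-1/m$, and hence
\[
  \tr(R_T^2)=n+\frac{n(n-1)}{m}+\sum_{i\ne j}h_{ij}
  =\mu_{LM_e}+O(T^{-1})+\sum_{i\ne j}h_{ij}.
\]
For $i\ne j$, write $h_{ij}-g_{ij}=\inn{A_i-B_i}{A_j}+\inn{B_i}{A_j-B_j}$. In each
term, condition on the difference and apply Lemma~\ref{lem:AB}(b) to the other
matrix. This gives
\begin{equation}\label{hg}
  \E(h_{ij}-g_{ij})^2\le CT^{-2}\delta_T .
\end{equation}
By Lemma~\ref{lem:AB}(a), integrating $h_{ij}-g_{ij}$ over either of its two
units gives zero. These variables are therefore orthogonal for different pairs
$\{i,j\}$. Since $\sum_{i\ne j}g_{ij}=Z_2$,
\[
  \E\Big(\sum_{i\ne j}h_{ij}-Z_2\Big)^2\le Cn^2T^{-2}\delta_T\to0 .
\]
Finally $Z_2\cvd N(0,4c^2)$ by Lemma~\ref{lem:cycles}.
\end{proof}

\section{Proof of the limit law \eqref{four}}\label{app:four}

This appendix serves Theorem~\ref{th:pet} only. Let
$L_p=\sum^*\tr(A_{i_1}\cdots A_{i_p})$, so that $L_1=0$ and
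$L_2=\sum_{i\ne j}h_{ij}$, and set $L_0=m$.

\begin{lemma}\label{lem:four}
The following limits hold.
\begin{itemize}
\item[(a)] $L_p-Z_p\cvp0$ for $p=2,3,4$.
\item[(b)] $\sum^*h_{ij}^2\cvp2c^2$.
\item[(c)] $\sum^*h_{ij}h_{jl}\cvp0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\E A_i^2=\PP(\Omega_i)(m^{-1}-m^{-2})H$ by Lemma~\ref{lem:sym}, and
$\E B_i^2=mT^{-2}I_T$. Thus $\E\|MY\|^2\le\|M\|^2/m$ for $Y\in\{A_i,B_i\}$ and
non-random $M$. In $\tr(A_{i_1}\cdots A_{i_p})$, replace the $A$'s by $B$'s one at
a time. After a cyclic rotation, each increment has the form
$\tr\{(A_i-B_i)Y_2\cdots Y_p\}$ with independent factors. Apply
Lemma~\ref{lem:AB}(b) to $Y_p$, and the preceding bound to $Y_{p-1},\dots,Y_2$.
The increment has mean square at most $CT^{-p}\delta_T$. Terms with different
index sets are orthogonal, so
\[
  \E\Big\{L_p-\dsum_{i_1,\dots,i_p}\tr(B_{i_1}\cdots B_{i_p})\Big\}^2\le C\delta_T\to0 .
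\]
For $p=2,3$ the last sum is $Z_p$. For $p=4$ it also contains the $O(T^7)$ terms
with $t_1=t_3$ or $t_2=t_4$. Each is $T^{-4}$ times a product of eight different
$\xi$'s, and each such product occurs a bounded number of times. Different
products are orthonormal, so the sum of these terms has mean square $O(T^{-1})$.

(b) Write $g_{ij}=T^{-2}\sum_{s\ne t}\eta_s\eta_t$ with
$\eta_t=\xi_{it}\xi_{jt}$. Then $\E g_{ij}^2=2m/T^3$. A non-zero term of
$\E g_{ij}^4$ involves at most four dates, so $\E g_{ij}^4\le CT^{-4}\log^{16}T$.
Disjoint pairs of units are independent. Hence $\sum^*g_{ij}^2$ has mean tending
to $2c^2$ and variance $O(n^3T^{-4}\log^{16}T)=o(1)$. By \eqref{hg} and the
Cauchy--Schwarz inequality, $\sum^*\E|h_{ij}^2-g_{ij}^2|\to0$.

(c) The expectation $\E h_{ij}h_{jl}h_{i'j'}h_{j'l'}$ vanishes if one of
$i,l,i',l'$ is absent from the other triple. Two cases remain.

In the first, the triples are equal as sets. There are $O(n^3)$ such terms.
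Conditioning on $A_j$ and using Lemma~\ref{lem:AB}(b) gives
$\E h_{ij}^2h_{jl}^2\le CT^{-4}$, so each term is $O(T^{-4})$.

In the second, $\{i,l\}=\{i',l'\}$ and $j\ne j'$. There are $O(n^4)$ such terms.
The operator $\Sigma_j:M\mapsto\E\inn{A_j}{M}A_j$ has norm at most $CT^{-2}$ by
Lemma~\ref{lem:AB}(b). The term equals
$\E\inn{A_i}{\Sigma_jA_l}\inn{A_i}{\Sigma_{j'}A_l}$, which is $O(T^{-6})$ by the
same lemma. Altogether, $\E(\sum^*h_{ij}h_{jl})^2=O(T^{-1})$.
\end{proof}

\begin{proof}[Proof of \eqref{four}]
Work on $\Omega$, and let
$F_p=\sum^*\rho_{i_1i_2}\rho_{i_2i_3}\cdots\rho_{i_pi_1}$. Expanding in powers of
$R_T-I_n$, which has zero diagonal, gives
\begin{equation}\label{walks}
  \tr(R_T^4)=n+6F_2+4F_3+F_4+2\dsum_{i,j,l}\rho_{ij}^2\rho_{jl}^2
  +\dsum_{i,j}\rho_{ij}^4 .
\end{equation}
The summand of $F_p$ is $\tr\prod_a(A_{i_a}+H/m)$, and $HA_i=A_iH=A_i$. Therefore
\[
  F_p=\sum_{r=0}^p\binom pr\frac{(n-r)_{p-r}}{m^{p-r}}L_r
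  =\frac{(n)_p}{m^{p-1}}+\sum_{r=2}^p\binom pr c^{p-r}Z_r+o_p(1).
\]
Substituting $\rho_{ij}^2=h_{ij}+1/m$ and using Lemma~\ref{lem:four}, we also get
\[
  \dsum_{i,j,l}\rho_{ij}^2\rho_{jl}^2=\frac{(n)_3}{m^2}+2cZ_2+o_p(1),\qquad
  \dsum_{i,j}\rho_{ij}^4=3c^2+o_p(1).
\]
It follows that
\begin{align*}
  \tr(R_T^4)={}&n+\frac{6(n)_2}{m}+\frac{6(n)_3}{m^2}+\frac{(n)_4}{m^3}+3c^2\\
  &+2(3c^2+8c+3)Z_2+4(1+c)Z_3+Z_4+o_p(1).
\end{align*}
The first line on the right equals
\[
  n+\frac{6n^2}{m}+\frac{6n^3}{m^2}+\frac{n^4}{m^3}-6c-18c^2-6c^3+3c^2+o(1)
  =\mu_{PET}+o(1).
\]
By Lemma~\ref{lem:cycles}, the second line converges to a centred normal law
whose variance is the limit of \eqref{sigma-pet}.
\end{proof}

\section{Proof of the residual estimates \eqref{two-diff} and \eqref{four-diff}}
\label{app:res}

\begin{proposition}\label{prop:res}
Assume the conditions of Theorem~\ref{th:lm}, and fix an integer $p\ge2$. If
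$\tr(R_T^p)=O_p(T)$, then $\tr(\hat R_T^p)-\tr(R_T^p)=O_p(T^{-1/(2p)})$.
\end{proposition}

\begin{proof}
\emph{Size of the perturbation.} Let $Q_1,\dots,Q_k$ be an orthonormal basis of
$\mathcal L$, obtained from the regressors by the Gram--Schmidt process and padded
with zeros if $\dim\mathcal L<k$. It is independent of the errors, and
$W=\sum_a\inn{V}{Q_a}Q_a$. Hence $\E\|W\|^2\le k\max_i\sigma_i^2\le C$. On
$\Omega$ we have $\|V_i\|^2\ge a_0T/2$, so the vectors $w_i=W_i/\|V_i\|$ satisfy
\[
  \omega^2:=\sum_i\|w_i\|^2=O_p(T^{-1}).
\]

\emph{First-order expansion.} Work on $\Omega\cap\{\omega\le1/2\}$, whose
probability tends to one. Let $U=(u_1,\dots,u_n)$ and $G=UU'$, so that
$\tr(G^p)=\tr(R_T^p)$. The largest eigenvalue $\lambda$ of $G$ satisfies
$1\le\lambda\le\{\tr(G^p)\}^{1/p}=O_p(T^{1/p})$. The normalised residuals are the
columns of $U+\Delta$, where
\[
  \Delta_i=\frac{u_i-w_i}{\|u_i-w_i\|}-u_i=-(I_T-u_iu_i')w_i+r_i,
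  \qquad\|r_i\|\le C\|w_i\|^2,
\]
by Taylor's formula. In particular $\|\Delta\|\le C\omega$.

Multiply out $\tr(\hat R_T^p)=\tr[\{(U+\Delta)(U+\Delta)'\}^p]$. The terms linear
in $\Delta$ add up to $2p\inn{G^{p-1}U}{\Delta}$, to which the $r_i$ contribute at
most $C\lambda^{p-1}\omega^2$ in absolute value. A term with $j\ge2$ factors
$\Delta$ or $\Delta'$ is bounded by
$\lambda^{p-j/2}\|\Delta\|^j\le C\lambda^{p-1}\omega^2$. Since
$\lambda^{p-1}\omega^2=O_p(T^{-1/p})$,
\begin{equation}\label{taylor}
  \tr(\hat R_T^p)-\tr(R_T^p)=-2p\inn{\Gamma}{W}+O_p(T^{-1/p}).
\end{equation}
Here $\Gamma$ has columns $\Gamma_i=(I_T-u_iu_i')G^{p-1}u_i/\|V_i\|$ on $\Omega$,
and $\Gamma=0$ outside $\Omega$. On $\Omega$,
\[
  \|\Gamma\|^2\le CT^{-1}\tr(G^{2p-1})\le CT^{-1}\lambda^{p-1}\tr(G^p)
  =O_p(T^{1-1/p}).
\]

\emph{The linear term.} Let $N=\Gamma/\|\Gamma\|$, with $N=0$ if $\Gamma=0$. This
matrix is a function of the errors alone, and its columns $N_i$ are orthogonal to
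$\one$. Permuting the dates preserves the law of the errors and the event
$\Omega$, and it permutes the rows of $N$. Lemma~\ref{lem:sym} thus applies to
every pair $(N_i,N_j)$. For a non-random matrix $Q=(q_1,\dots,q_n)$ with
$\|Q\|\le1$, it gives
\begin{equation}\label{perm}
  \E\inn{N}{Q}^2=\frac1m\,\E\sum_{i,j}(N_i'N_j)(q_i'Hq_j)
  \le\frac1m\,\E\Big(\sum_i\|N_i\|\,\|q_i\|\Big)^2\le\frac1m .
\end{equation}
By independence, \eqref{perm} holds for each $Q_a$. Consequently
\[
  |\inn{\Gamma}{W}|\le\|\Gamma\|\,\|W\|\Big(\sum_{a=1}^k\inn{N}{Q_a}^2\Big)^{1/2}
  =O_p(T^{1/2-1/(2p)})\,O_p(1)\,O_p(T^{-1/2})=O_p(T^{-1/(2p)}).
\]
Together with \eqref{taylor}, this proves the proposition.
\end{proof}

\end{document}
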